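\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\cB}{\mathcal{B}}

\title{Mixed-Sample SGD: a Short Proof of Adaptive Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed-sample SGD of Deng and Kpotufe draws from source and target data at a rate that it adjusts as it runs. Their main theorem states that, in linear regression, its target risk matches the better of the source-only and target-only rates. Their proof follows the iterates toward the saddle point of a constrained program.

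We give a short proof that does not need this convergence. If the source is uninformative, the final projection of the procedure already gives the target rate. If the source is informative, the source least-squares solution is feasible and the projection does nothing. In either case the required optimization bound follows from one elementary martingale lemma. As a by-product, the dependence of the iteration count on the source and target accuracies improves from $(\epsilon_P\epsilon_Q)^{-2}$ to $\epsilon_P^{-2}+\epsilon_Q^{-1}$, up to logarithms. We also state the conditions that the original argument uses tacitly, and show that they cannot be dropped.
\end{abstract}

\section{Introduction}

In supervised transfer learning, a learner holds labeled samples from a source $P$ and a target $Q$, and does not know which sample is more useful for prediction under $Q$. A natural goal is a target excess risk of order
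\[
\min\{\epsilon_Q,\tilde\epsilon_P\},
\]
where $\epsilon_Q$ and $\tilde\epsilon_P$ are the rates available from the target sample alone and from the source sample alone. Deng and Kpotufe \cite{DK} attain this goal in linear regression with a stochastic primal--dual method. It minimizes the empirical source risk under a constraint on the empirical target risk. An auxiliary SGD run estimates the level of the constraint, and there is a single projection at the end.

Their proof first treats the constrained program in full generality. It bounds a regularized Lagrangian gap and sums the errors of the auxiliary run, using a last-iterate theorem of \cite{LZ}. It then bounds the constraint gradient from below on the boundary, and solves a quadratic inequality for the length of the projection. The quality of the source enters only afterwards.

We ask about the quality of the source first.
\begin{itemize}
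\item If $\tilde\epsilon_P\gtrsim\epsilon_Q$, any point of the final constraint set is good enough. Only the last auxiliary iterate matters, and the primal and dual iterates can be ignored.
\item If $\tilde\epsilon_P\ll\epsilon_Q$, every near-minimizer of the source risk is feasible. We can then compare the iterates with the source least-squares solution and the multiplier $0$. In this comparison the errors of the auxiliary run have a favorable sign and can be discarded. The projection does not move the averaged iterate.
\end{itemize}
None of the steps listed above is then needed. The proof, given in full in Section~\ref{sec:analysis}, applies one lemma twice. Its outside ingredients are the Azuma--Hoeffding inequality and a $\chi^2$-type tail bound.

Theorem~\ref{thm:main} gives the risk bound of \cite[Theorem~1]{DK}, for the same procedure and with the same probability. Corollary~\ref{cor:DK} recovers the original iteration count. Two points in the original statement need care. First, its proof compares empirical and population covariances, and the result is false without such a comparison, so we list it as an assumption. Second, the explicit parameter thresholds in \cite{DK} treat the auxiliary steps as nonexpansive. We recover those thresholds in that case, show that they can fail otherwise, and give thresholds that are valid in general.

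\paragraph{Further Background.}
The constrained program, and the division into cases according to whether a good source predictor is feasible, come from the statistical work of Hanneke and Kpotufe \cite{HK19,HK24}. The same division appears in the generalization analysis of \cite{DK}. Our contribution is to use it to remove most of the optimization analysis. Lim and Kolar \cite{LK} also use a projection to cap the error of a transfer estimator at the target-only rate, in sparse multi-output regression.

Primal--dual SGD with one projection is due to Mahdavi et al.\ \cite{MYJZY}. Later works extend it to Neyman--Pearson transfer \cite{KDNK} and study one-projection methods for nonconvex problems \cite{DKNM}. Both keep a lower bound on the boundary gradient. We know of no other proof of the theorem of \cite{DK}.

Our probabilistic tools are standard. Confining the primal--dual pair to a ball by induction is already the plan in \cite{DK}. Combining such an induction with martingale concentration is familiar from \cite{GDG,CH,AK}. Weighting the error of strongly convex SGD by time is also classical \cite{RSS,HLR}.

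\section{Setup and Preliminaries}

\paragraph{Distributions and Risks.}
Let $P$ and $Q$ be distributions of $z=(x,y)\in\mathcal X\times\R$, where $\mathcal X\subset\R^d$ and $M_x\doteq\sup_{x\in\mathcal X}\|x\|<\infty$. The loss is $\ell(\theta;z)=(\theta^\top x-y)^2$. Throughout, $\mu$ stands for either $P$ or $Q$, and $\Sigma_\mu\doteq\E_\mu XX^\top$. We write $\|v\|_\Sigma^2=v^\top\Sigma v$.

\begin{assumption}\label{as:noise}
$\E_\mu[Y\mid X]={\theta_\mu^*}^\top X$, and, given $X$, the noise $Y-{\theta_\mu^*}^\top X$ is $\sigma_y$-sub-Gaussian.
\end{assumption}

\begin{assumption}\label{as:rank}
$\Sigma_P$ is invertible. The matrix $\Sigma_Q$ is nonzero and may be singular.
\end{assumption}

The excess risk is $\cE_\mu(\theta)=\|\theta-\theta_\mu^*\|^2_{\Sigma_\mu}$.

\paragraph{Empirical Quantities.}
We observe $S_\mu\sim\mu^{n_\mu}$ and put $S_{PQ}=S_P\cup S_Q$. Let $\hat R_\mu$ be the average loss on $S_\mu$, let $\hat\theta_\mu$ be its minimizer of least norm, and let $\hat\Sigma_\mu$ be the average of $xx^\top$ on $S_\mu$. Then
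\[
\hE_\mu(\theta)\doteq\hat R_\mu(\theta)-\hat R_\mu(\hat\theta_\mu)=\|\theta-\hat\theta_\mu\|^2_{\hat\Sigma_\mu}.
\]
Fix $0<\tau<1/5$ and a constant $c_0\ge3$. Set $L\doteq\log(1/\tau)\ge 1$ and
\[
\epsilon_\mu\doteq c_0\frac{\sigma_y^2(d+L)}{n_\mu},\qquad
\tilde\epsilon_P\doteq\lambda_{\max}(\Sigma_P^{-1}\Sigma_Q)\,\epsilon_P+\cE_Q(\theta_P^*).
\]

\begin{assumption}\label{as:cov}
For each $\mu$, with probability at least $1-\tau$, we have $\frac12\Sigma_\mu\preceq\hat\Sigma_\mu\preceq\frac32\Sigma_\mu$.
\end{assumption}

This comparison is used in the proofs of Lemmas~5 and~6 of \cite{DK}, although it is not among the hypotheses there. Without it no procedure can satisfy the theorem (Example~\ref{ex:cov}). By the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}, it holds once $n_\mu\ge10M_x^2\log(2d/\tau)/\lambda^+_{\min}(\Sigma_\mu)$, where $\lambda^+_{\min}$ is the least nonzero eigenvalue.

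\paragraph{Additional Notation.}
We write
\[
m\doteq\lambda^+_{\min}(\hat\Sigma_Q),\quad
\kappa_Q\doteq\frac{\lambda_{\max}(\hat\Sigma_Q)}{m},\quad
M\doteq\max_{S_Q}\|x\|,\quad
K\doteq\frac{M^2}{m},\quad
\hat M_y\doteq\max_{S_{PQ}}|y|.
\]
Note that $1\le\kappa_Q\le K$.

\section{Procedure}

\paragraph{The Convex Program.}
Let $\tilde\theta_{PQ}$ minimize $\hat R_P(\theta)$ subject to $\hE_Q(\theta)\le6\epsilon_Q$, and let $\lambda^*$ be the Lagrange multiplier. We use only one fact about this program: if $\hat\Sigma_P$ is invertible and $\hat\theta_P$ is feasible, then $\tilde\theta_{PQ}=\hat\theta_P$.

\paragraph{Mixed-Sample SGD.}
The following is Algorithm~1 of \cite{DK}. Start from $\theta_0=\theta_{Q,0}=0$ and $\lambda_0=0$. At step $t=0,\dots,T-1$, draw $z_t$ uniformly from $S_P$ with probability $1/(1+\lambda_t)$, and uniformly from $S_Q$ otherwise. Independently draw $z_t'$ uniformly from $S_Q$. Then set
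\begin{align*}
\theta_{t+1}&=\theta_t-\eta(1+\lambda_t)\nabla\ell(\theta_t;z_t),\\
\lambda_{t+1}&=\big[(1-\gamma\eta)\lambda_t+\eta\big(\ell(\theta_t;z_t')-\ell(\theta_{Q,t};z_t')-6\epsilon_Q\big)\big]_+,\\
\theta_{Q,t+1}&=\theta_{Q,t}-\alpha_t\nabla\ell(\theta_{Q,t};z_t').
\end{align*}
The output $\hat\theta_{PQ}$ is the Euclidean projection of $\bar\theta_T\doteq\frac1T\sum_{t<T}\theta_t$ onto
\[
\mathcal C\doteq\{\theta:\hE_Q(\theta)\le\hE_Q(\theta_{Q,T})+3\epsilon_Q\}.
\]
We allow the parameters
\[
\eta=\frac{c_\eta}{\sqrt T}>0,\qquad \gamma\ge0,\qquad \alpha_t=\frac1{m(t+t_0)}\quad\text{with }2\le t_0\le2K.
\]
They may depend on the samples. The choices of \cite{DK}, namely $t_0=2\kappa_Q$ and $\gamma=c_\gamma\eta$ with $c_\gamma$ large enough, are a special case.

\section{Main Results for Linear Regression}

\begin{definition}[Key Parameters]
As in \cite{DK}, let $\rho\doteq\|\tilde\theta_{PQ}\|$, let $\cB\doteq\{\theta:\|\theta-\tilde\theta_{PQ}\|^2\le2\rho^2\}$, and let
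\[
\hat G_\theta\doteq\max\{\|\nabla\ell(\theta;z)\|:\theta\in\cB,\ z\in S_{PQ}\}.
\]
Let $D$ be the largest value of $|x^\top\theta_{Q,t}-y|$ over $(x,y)\in S_Q$, over $0\le t\le T$, and over the finitely many possible sequences of draws. Put $H\doteq(1+5\rho)\hat G_\theta+2D^2$.
\end{definition}

These quantities do not depend on the randomness of the procedure. Lemma~\ref{lem:D} below shows that $D^2$ grows at most logarithmically in $T$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:cov} hold. With probability at least $1-5\tau$ over the samples and the draws,
\[
\cE_Q(\hat\theta_{PQ})\le20\min\{\epsilon_Q,\ 48\,\tilde\epsilon_P\}
\]
whenever the parameters satisfy
\begin{align}
c_\eta&\le\rho/(5H\sqrt L),\label{c:step}\\
T&\ge\big(\rho^2/(c_\eta\epsilon_P)\big)^2,\label{c:source}\\
T&\ge512\,\kappa_QKD^2L/\epsilon_Q.\label{c:target}
\end{align}
\end{theorem}

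\paragraph{Cost of Adaptivity.}
With the largest permitted $c_\eta$, it suffices that $T\gtrsim\rho^2H^2L/\epsilon_P^2+\kappa_QKD^2L/\epsilon_Q$. The two accuracies enter separately, and $\lambda^*$ does not appear.

\subsection{Sample-dependent Choices of Parameters}\label{sec:param}

This subsection translates \eqref{c:step}--\eqref{c:target} into the terms of \cite{DK}. It is not used in the proof of Theorem~\ref{thm:main}. Its two short proofs are in Appendix~\ref{app:param}.

\begin{lemma}[$D$]\label{lem:D}
For fixed samples and $t_0$, we have $D^2=O(\log T)$ as $T\to\infty$. If $t_0\ge K$, then $D^2\le11K\hat M_y^2\log(eT)$.
\end{lemma}

The condition $t_0\ge K$ says exactly that every auxiliary step is nonexpansive, that is, $\|I-2\alpha_txx^\top\|\le1$ on $S_Q$. The proof of \cite[Lemma~9]{DK} takes nonexpansiveness for granted.

Following \cite{DK}, let $\hat G_\lambda$ be the maximum of $|\ell(\theta;z)-\ell(\theta';z)-6\epsilon_Q|$ over $\theta\in\cB$, $z\in S_{PQ}$ and $\|\theta'\|\le(1+\log(T+2\kappa_Q))M_x\hat M_y/m$.

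\begin{corollary}[Theorem 1 of \cite{DK}]\label{cor:DK}
Suppose that
\begin{equation}\label{c:DK}
T\ge\big(\hat G_\theta+\hat G_\lambda\sqrt L\big)^2
\left(\frac{\hat G_\theta^2/c_\eta+\hat G_\theta\hat G_\lambda\sqrt L}{m\,\epsilon_Q\epsilon_P}
+\frac{\lambda^*\hat G_\lambda\sqrt L+\rho^2/c_\eta}{\epsilon_P}\right)^2 .
\end{equation}
Then \eqref{c:step}--\eqref{c:target} hold, and Theorem~\ref{thm:main} applies, in each of the following cases.
\begin{itemize}
\item[(a)] The constant $c_\eta$ is sufficiently small:
\[
c_\eta\le\min\Big\{\bar c,\ \frac{\rho}{25\sqrt L\,((1+\rho)\hat G_\theta+\hat G_\lambda)}\Big\},
\]
where $\bar c>0$ depends on the samples and on $t_0,\tau,\epsilon_P,\epsilon_Q$, but not on $T$.
\item[(b)] We have $t_0\ge K$ and $\max_{S_{PQ}}\|x\|\ge1$, and, with $C\doteq K^3\hat M_y^2L\log(eT)$,
\[
c_\eta\le\frac{\rho}{110\,((1+\rho)\hat G_\theta\sqrt L+C)},\qquad T\ge\frac{6000\,C}{\epsilon_Q}.
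\]
\end{itemize}
\end{corollary}

Part (a) covers the original step sizes with no further hypothesis. Part (b) matches the explicit requirements to which the original theorem refers. Indeed, \cite[Theorem~2]{DK} requires $c_\eta\lesssim\rho/(\sigma_{PQ}\sqrt L+C_{PQ})$ and $T\ge C_{PQ}\log T/\epsilon_Q$. The values derived in Lemmas 9--11 there satisfy $\sigma_{PQ}\ge(1+\rho)\hat G_\theta$ and $C_{PQ}\ge C$. The normalization $M_x\ge1$ of that theorem is read here as a condition on the observed covariates.

Appendix~\ref{app:ex} shows that $\bar c$ cannot be omitted from (a), and that neither of the first two hypotheses of (b) can be omitted. The hypothesis $t_0\ge K$ can always be arranged by running the procedure with $t_0=2K$.

\section{Analysis}\label{sec:analysis}

\subsection{Convergence Analysis}

In this subsection the samples are fixed, with $\hat\Sigma_P$ invertible and $\hat\Sigma_Q\ne0$. We write $\E_t$ for expectation given the draws made before step $t$.

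\begin{theorem}\label{thm:opt}
Each of the following holds with probability at least $1-\tau$.
\begin{itemize}
\item[(a)] $\hE_Q(\theta_{Q,T})\le512\,\kappa_QKD^2L/T$.
\item[(b)] If $\hE_Q(\hat\theta_P)\le6\epsilon_Q$ and \eqref{c:step} holds, then $\hE_P(\bar\theta_T)\le\rho^2/(c_\eta\sqrt T)$.
\end{itemize}
\end{theorem}

Both parts come from the next lemma, which says that a walk with small steps and no outward drift stays in a ball. We use the maximal Azuma--Hoeffding inequality \cite{Hoeffding,Azuma}: if $Z_0,\dots,Z_{T-1}$ are martingale differences, and each lies, given the past, in an interval of length $c$, then
\[
\Pr\Big(\max_{k\le T}\sum_{t<k}Z_t>u\Big)\le\exp\Big(-\frac{2u^2}{Tc^2}\Big)\qquad\text{for all }u>0.
\]

\begin{lemma}\label{lem:walk}
Let $w_t$ and $F_t$ be random vectors, with $w_t$ determined by the draws before step $t$, and $F_t$ by the draws up to and including step $t$. Suppose that $\|w_0\|\le r$ and that, for all $t<T$,
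\begin{itemize}
\item[(i)] $\|w_{t+1}\|\le\|w_t-F_t\|$;
\item[(ii)] $a_t\doteq\langle\E_tF_t,w_t\rangle\ge0$;
\item[(iii)] $\|F_t\|\le r/(5\sqrt{TL})$ whenever $\|w_t\|^2\le2r^2$.
\end{itemize}
Then $\|w_T\|^2+2\sum_{t<T}a_t\le2r^2$ with probability at least $1-\tau$.
\end{lemma}

\begin{proof}
If $r=0$, every $w_t$ vanishes, so let $r>0$. The variables
\[
Z_t\doteq2\big(a_t-\langle F_t,w_t\rangle\big)\,\mathbf 1\{\|w_t\|^2\le2r^2\}
\]
are martingale differences. By (iii), each lies, given the past, in an interval of length $4\sqrt2\,r^2/(5\sqrt{TL})$. So with probability at least $1-e^{-L}=1-\tau$, all their partial sums are at most $4r^2/5$.

On this event we argue by induction on $k\le T$. If $\|w_t\|^2\le2r^2$ for all $t<k$, then squaring (i) and summing gives
\[
\|w_k\|^2+2\sum_{t<k}a_t\le\|w_0\|^2+\sum_{t<k}Z_t+\sum_{t<k}\|F_t\|^2\le r^2+\frac{4r^2}5+\frac{r^2}{25}\le2r^2 .
\]
By (ii), $\|w_k\|^2\le2r^2$, and the induction continues up to $k=T$.
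\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:opt}(a)]
Put $e_t=\theta_{Q,t}-\hat\theta_Q$ and $g_t=\nabla\ell(\theta_{Q,t};z_t')$. Then $\|g_t\|\le2MD$ and $\E_tg_t=2\hat\Sigma_Qe_t$. Both $\theta_{Q,t}$ and $\hat\theta_Q$ lie in the span of the target covariates, which is the range of $\hat\Sigma_Q$. Hence
\[
m\|e_t\|^2\le e_t^\top\hat\Sigma_Qe_t,\qquad m\|e_t\|\le\|\hat\Sigma_Qe_t\|\le MD .
\]
Take
\[
w_t=m(t+t_0-1)e_t,\qquad F_t=g_t-me_t,\qquad r=\|w_0\|+15MD\sqrt{TL}.
\]
The choice of $\alpha_t$ gives $w_{t+1}=w_t-F_t$, which is (i). Condition (ii) holds because $2e_t^\top\hat\Sigma_Qe_t\ge m\|e_t\|^2$, and (iii) holds because $\|F_t\|\le3MD$. So $\|w_T\|\le\sqrt2\,r$ with probability at least $1-\tau$.

Since $m\|e_0\|^2\le\hE_Q(0)\le D^2$ and $mt_0\le2M^2$, we have $\|w_0\|\le MD\sqrt{2(t_0-1)}$. Also $T+t_0-1$ is at least $T$ and at least $2\sqrt{T(t_0-1)}$. Therefore
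\[
m\|e_T\|\le\frac{\sqrt2\,r}{T+t_0-1}\le16\sqrt2\,MD\sqrt{L/T}.
\]
The claim follows from $\hE_Q(\theta_{Q,T})\le\kappa_Qm\|e_T\|^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:opt}(b)]
Put $s=\hE_Q(\hat\theta_P)\le6\epsilon_Q$. As $\hat\theta_P$ is feasible, $\tilde\theta_{PQ}=\hat\theta_P$. Take $r=\rho$ and
\[
w_t=\begin{pmatrix}\theta_t-\hat\theta_P\\ \lambda_t\end{pmatrix},\qquad
F_t=\eta\begin{pmatrix}(1+\lambda_t)\nabla\ell(\theta_t;z_t)\\ \ell(\theta_{Q,t};z_t')+s-\ell(\theta_t;z_t')\end{pmatrix}.
\]
Then $\|w_0\|=\rho$. Replacing $\gamma$ by $0$ and $6\epsilon_Q$ by $s$ in the dual update can only increase $\lambda_{t+1}$. Since $0\le[u]_+\le|u|$, this proves (i).

The sampling rule gives $\E_t[(1+\lambda_t)\nabla\ell(\theta_t;z_t)]=\nabla\hat R_P(\theta_t)+\lambda_t\nabla\hat R_Q(\theta_t)$. By convexity of the two risks,
\begin{align}
a_t/\eta&\ge\hE_P(\theta_t)+\lambda_t\big(\hat R_Q(\theta_t)-\hat R_Q(\hat\theta_P)\big)
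+\lambda_t\big(\hat R_Q(\theta_{Q,t})+s-\hat R_Q(\theta_t)\big)\notag\\
&=\hE_P(\theta_t)+\lambda_t\hE_Q(\theta_{Q,t})\ \ge\ \hE_P(\theta_t).\label{eq:drift}
\end{align}
This proves (ii), however inaccurate $\theta_{Q,t}$ may be.

For (iii), let $\|w_t\|^2\le2\rho^2$, so that $\theta_t\in\cB$ and $\lambda_t\le\sqrt2\rho$. The ball $\cB$ contains $0=\theta_{Q,0}$ and has diameter at most $3\rho$. So $\ell(\cdot\,;z)\le D^2+3\rho\hat G_\theta$ on $\cB$ for every $z\in S_Q$. This bounds both $\ell(\theta_t;z_t')$ and $s\le\hat R_Q(\hat\theta_P)$, while $\ell(\theta_{Q,t};z_t')\le D^2$. All three are nonnegative, so by \eqref{c:step},
\[
\|F_t\|\le\eta\big((1+\sqrt2\rho)\hat G_\theta+2D^2+3\rho\hat G_\theta\big)\le\eta H\le\frac{\rho}{5\sqrt{TL}} .
\]
Jensen's inequality, \eqref{eq:drift} and Lemma~\ref{lem:walk} now give, with probability at least $1-\tau$,
\[
\hE_P(\bar\theta_T)\le\frac1{\eta T}\sum_{t<T}a_t\le\frac{\rho^2}{\eta T}=\frac{\rho^2}{c_\eta\sqrt T}.\qedhere
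\]
\end{proof}

\subsection{Generalization Analysis}

We need only the usual comparison of empirical and population excess risks.

\begin{lemma}\label{lem:stat}
With probability at least $1-4\tau$, $\hat\Sigma_P$ is invertible, $\hat\Sigma_Q\neq0$, and for both $\mu$ and all $\theta$,
\[
\cE_\mu(\theta)\le4\hE_\mu(\theta)+4\epsilon_\mu,\qquad
\hE_\mu(\theta)\le3\cE_\mu(\theta)+2\epsilon_\mu .
\]
\end{lemma}

\begin{proof}
Condition on the covariates. We have $n_\mu\|\hat\theta_\mu-\theta^*_\mu\|^2_{\hat\Sigma_\mu}=\|\Pi\xi\|^2$, where $\xi$ is the noise vector and $\Pi$ is the orthogonal projection onto the column space of the design matrix. For a vector of independent, centered, $\sigma_y$-sub-Gaussian coordinates and a projection of rank at most $d$, the inequality of \cite{HKZ} states that
\[
\Pr\big(\|\Pi\xi\|^2>\sigma_y^2(d+2\sqrt{dL}+2L)\big)\le e^{-L}.
\]
So $\|\hat\theta_\mu-\theta^*_\mu\|^2_{\hat\Sigma_\mu}\le\epsilon_\mu$ with probability at least $1-\tau$. On these two events and the two events of Assumption~\ref{as:cov},
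\[
\cE_\mu(\theta)\le2\|\theta-\theta_\mu^*\|^2_{\hat\Sigma_\mu}\le4\hE_\mu(\theta)+4\epsilon_\mu,\qquad
\hE_\mu(\theta)\le2\|\theta-\theta_\mu^*\|^2_{\hat\Sigma_\mu}+2\epsilon_\mu\le3\cE_\mu(\theta)+2\epsilon_\mu.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Fix samples for which the conclusion of Lemma~\ref{lem:stat} and conditions \eqref{c:step}--\eqref{c:target} hold. Each case below uses one part of Theorem~\ref{thm:opt}, so the total failure probability is at most $5\tau$.

\emph{Uninformative source: $48\tilde\epsilon_P>\epsilon_Q$.}
Theorem~\ref{thm:opt}(a) and \eqref{c:target} give $\hE_Q(\theta_{Q,T})\le\epsilon_Q$. Since $\hat\theta_{PQ}\in\mathcal C$, we get $\hE_Q(\hat\theta_{PQ})\le4\epsilon_Q$. Hence $\cE_Q(\hat\theta_{PQ})\le20\epsilon_Q$.

\emph{Informative source: $48\tilde\epsilon_P\le\epsilon_Q$.}
Any $\theta$ with $\hE_P(\theta)\le\epsilon_P$ has $\cE_P(\theta)\le8\epsilon_P$, and therefore satisfies
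\begin{equation}\label{eq:good}
\begin{aligned}
\cE_Q(\theta)&\le2\lambda_{\max}(\Sigma_P^{-1}\Sigma_Q)\,\cE_P(\theta)+2\cE_Q(\theta_P^*)\le16\tilde\epsilon_P,\\
\hE_Q(\theta)&\le48\tilde\epsilon_P+2\epsilon_Q\le3\epsilon_Q .
\end{aligned}
\end{equation}
Taking $\theta=\hat\theta_P$ verifies the hypothesis of Theorem~\ref{thm:opt}(b). With \eqref{c:source}, that result gives $\hE_P(\bar\theta_T)\le\epsilon_P$, so \eqref{eq:good} also holds for $\theta=\bar\theta_T$. Its second line shows that $\bar\theta_T\in\mathcal C$, and thus $\hat\theta_{PQ}=\bar\theta_T$. Its first line then gives $\cE_Q(\hat\theta_{PQ})\le16\tilde\epsilon_P$.
\end{proof}

\begin{remark}
We do not prove that $\hat R_P(\hat\theta_{PQ})$ approaches $\hat R_P(\tilde\theta_{PQ})$, which is the intermediate claim in \cite[Theorem~2]{DK}. With the slacks $3\epsilon_Q$ and $6\epsilon_Q$ as printed, that claim fails when $\lambda^*>0$. Indeed, $\tilde\theta_{PQ}$ minimizes $\hat R_P+\lambda^*\hE_Q$, so
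\[
\hat R_P(\hat\theta_{PQ})-\hat R_P(\tilde\theta_{PQ})\ge\lambda^*\big(3\epsilon_Q-\hE_Q(\theta_{Q,T})\big),
\]
and the right side tends to $3\lambda^*\epsilon_Q$ in probability. The transfer guarantee does not depend on that claim.
\end{remark}

\section{Conclusion}

The transfer guarantee of mixed-sample SGD does not require the procedure to solve its constrained program. The final projection protects against a poor source, and with a good source the constraint is inactive. Separating these cases first reduces the optimization analysis to two uses of one martingale lemma.

\appendix

\section{Proofs for Section~\ref{sec:param}}\label{app:param}

\begin{proof}[\bf Proof of Lemma~\ref{lem:D}]
Let $t_1=1+\lceil(K-t_0)_+\rceil$. For $t\ge t_1$ and $z_t'=(x,y)$, we have $1/\alpha_t-\|x\|^2\ge m(t-t_1+1)$. With $u=2\alpha_t(x^\top\theta_{Q,t}-y)$, it follows that
\[
\|\theta_{Q,t+1}\|^2-\|\theta_{Q,t}\|^2=-2uy-\big(1/\alpha_t-\|x\|^2\big)u^2\le\frac{\hat M_y^2}{m(t-t_1+1)} .
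\]
So $\|\theta_{Q,t}\|^2\le\|\theta_{Q,t_1}\|^2+\hat M_y^2\log(eT)/m$ for $t_1\le t\le T$. The iterates up to time $t_1$ range over a finite set that does not depend on $T$. Since $|x^\top\theta-y|\le M\|\theta\|+\hat M_y$ on $S_Q$, the first claim follows.

If $t_0\ge K$, then $t_1=1$ and $\|\theta_{Q,1}\|\le2\alpha_0M\hat M_y\le2\hat M_y/\sqrt m$. Hence $D\le(1+\sqrt5)\hat M_y\sqrt{K\log(eT)}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:DK}]
Since $c_\eta>0$, both cases require $\rho>0$, and hence $\hat M_y>0$. For $(x,y)\in S_{PQ}$ with $x\ne0$, compare the gradients at $\tilde\theta_{PQ}\pm\sqrt2\rho\,x/\|x\|$. In the definition of $\hat G_\lambda$, take $\theta=0$, a sample point with $\|x\|=M$, and $\theta'$ a longest permitted multiple of $x$ with $y\,x^\top\theta'\le0$. These choices give
\begin{equation}\label{eq:Glower}
\hat G_\theta\ge2\sqrt2\,\rho\max_{S_{PQ}}\|x\|^2,\qquad
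\hat G_\lambda\ge6\epsilon_Q+K^2\hat M_y^2\log^2(eT).
\end{equation}

(a) By Lemma~\ref{lem:D} and \eqref{eq:Glower}, there is a $T_0$ such that every $T\ge T_0$ satisfies \eqref{c:target} and $\hat G_\lambda\ge\max\{1,D^2\}$. Put $\bar c=\hat G_\theta\rho^2/(\epsilon_P\sqrt{T_0})$. From \eqref{c:DK},
\[
\sqrt T\ge(\hat G_\theta+\hat G_\lambda)\,\rho^2/(c_\eta\epsilon_P).
\]
This gives first $T\ge T_0$, and then \eqref{c:source}. Finally, $H\le5((1+\rho)\hat G_\theta+\hat G_\lambda)$ gives \eqref{c:step}.

(b) By Lemma~\ref{lem:D}, $D^2\sqrt L\le\kappa_QKD^2L\le11C$. This gives \eqref{c:step} and \eqref{c:target}. By \eqref{eq:Glower} and the normalization, $\hat G_\theta^2\ge8\rho^2M^2\ge8\rho^2m$. So \eqref{c:DK} gives $c_\eta\epsilon_P\sqrt T\ge\hat G_\lambda\hat G_\theta^2/(m\epsilon_Q)\ge48\rho^2$, which implies \eqref{c:source}.
\end{proof}

\section{Why the Side Conditions Are Needed}\label{app:ex}

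These examples play no part in the proofs. In each of them the labels are noiseless, so every $\sigma_y>0$ is admissible. We write $u_1,\dots,u_d$ for the standard basis.

\begin{example}[Covariance comparison]\label{ex:cov}
Let $d=2$ and $P=Q$. Let $X=u_2$ with probability $p=1/(4(n_P+n_Q))$, let $X=u_1$ otherwise, and let $Y=X^\top(u_1\pm u_2)$. With probability at least $3/4$, the point $u_2$ is never observed. So, for one of the two signs, any given procedure has excess risk at least $p$ with probability at least $3/8$. But $\epsilon_Q\to0$ as $\sigma_y\to0$. Thus Assumption~\ref{as:cov} cannot be dropped.
\end{example}

\begin{example}[Expansive auxiliary steps]\label{ex:exp}
Let $d$ be large and $t_0=2\kappa_Q$. Let $X$ be uniform on $\{u_1,\dots,u_d\}$ under both distributions, with $\theta_P^*=0$ and $\theta_Q^*=u_1$. On the events of Assumption~\ref{as:cov}, all empirical frequencies lie in $[\frac1{2d},\frac3{2d}]$, and $\frac d{t+6}\le\alpha_t\le\frac{2d}{t+2}$.

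We have $\theta_{Q,t}=(1-b_t)u_1$ with $b_0=1$. The number $b_t$ is multiplied by $1-2\alpha_t$ when $z_t'$ has covariate $u_1$, which we call a hit, and is unchanged otherwise. Suppose that $|b_t|\ge1$ for all $t\le T$. Then $\ell(\theta_{Q,t};z)\ge\ell(0;z)$ on $S_Q$. By induction $\theta_t=0$ and $\lambda_t=0$ throughout, whatever $\eta$ and $\gamma$ are. The output is $0$, with excess risk $1/d$.

For $T=1$ this always happens. Fix $d$, $\tau$, $n_P$ and $\epsilon_Q\ll1/d$, and let $\sigma_y,n_Q\to\infty$. Then $\hat G_\theta,\hat G_\lambda,\lambda^*,\rho$ have positive finite limits while $\epsilon_P\to\infty$. So \eqref{c:DK} eventually permits $T=1$ for any fixed $c_\eta$. Hence $\bar c$ cannot be omitted from Corollary~\ref{cor:DK}(a).

Now take instead $\tau=d^{-d}$, $\sigma_y=1$ and $n_P=n_Q=\lceil c_0d^2(d+L)\rceil$. Then Assumption~\ref{as:cov} holds and $\epsilon_P=\epsilon_Q\asymp d^{-2}$. Put $k=\lfloor d/4\rfloor$. With probability at least $(2d)^{-k}(1-\frac3{2d})^{8d}$, the hits before time $8d$ are exactly the first $k$ steps. Each of them multiplies $|b_t|$ by at least $3$. A hit at a time $t\ge8d$ multiplies $|b_t|$ by at least $e^{-4\alpha_t}$. The sum of $4\alpha_t$ over these later hits has mean at most $12\log T$, so it is at most $24\log T$ with probability at least $1/2$. Thus, for every $T\le3^{k/24}$, the excess risk equals $1/d\asymp d\,\epsilon_Q$ with probability greater than $5\tau$.

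Here $\rho\asymp1$ and $\lambda^*\asymp\sqrt d$. All explicit requirements of \cite[Theorems 1 and 2]{DK} can be met with $T$ and $1/c_\eta$ polynomial in $d$. So can all those of Corollary~\ref{cor:DK}(b) other than $t_0\ge K$. These requirements are therefore insufficient when the auxiliary steps may expand.
\end{example}

\begin{example}[Normalization]
Let $d=1$ and $\mathcal X=[-1,1]$, so that $M_x=1$. Let $P=Q$ be the point mass at $(s,s^2)$, with $s\to0$, $\tau$ fixed, $\epsilon_Q\asymp s^2$ and $\epsilon_P\asymp s^5$. Then $K=1$, $m=s^2$, $\rho=s$, $\lambda^*=0$, $\hat G_\theta\asymp s^3$ and $\hat G_\lambda\asymp s^2\log^2T$.

For $c_\eta=s^{10}$, condition \eqref{c:DK} and the two displayed conditions of Corollary~\ref{cor:DK}(b) hold with $\eta T\asymp s^{-1}\log^2(1/s)$. But $\lambda_t=0$ and $0\le\theta_t\le2\eta Ts^3=o(s)$ throughout, and the projection does nothing. The excess risk is then of order $s^4\gg\tilde\epsilon_P$. So the normalization has to concern the observed covariates. Theorem~\ref{thm:main} itself needs no normalization.
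\end{example}

\end{document}
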